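# A Short Proof of Intelligence and Unambitiousness Using Remaining Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Vellambi, and Hutter constructed BoMAI, a reinforcement learner that asymptotically earns at least as much reward as a human mentor. Under an assumption about space requirements, it also probably comes to plan only with benign world-models. Their proofs rest on martingale convergence, a case analysis of posterior updates, and Hutter's theorem that maximum a posteriori models merge with the truth. We prove all five of their theorems, under the same assumptions, without any of these. The main step is a short lemma: the information a Bayesian still expects to gain becomes negligible compared with the square of its credence in the truth. Beyond elementary probability, we use only basic properties of mutual information and Pinsker's inequality. The safety theorem comes with an explicit bound on the failure probability.

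## I. Introduction

A reinforcement learner is useful only while doing its task is its best way to get reward. A capable enough learner may find it better to take control of whatever supplies the reward. Cohen, Vellambi, and Hutter [1], extending [2], respond with Boxed Myopic Artificial Intelligence (BoMAI). It runs in a sealed room, plans one episode at a time with its most probable world-model, and sometimes hands an episode to a mentor. Their main result has two halves, the Human-Level Intelligence Theorem and the Eventual Benignity Theorem.

Both halves require the most probable world-model to become accurate, and [1] shows this in two different ways. For the mentor's policy, it bounds the posterior on the truth away from zero by supermartingale convergence, then estimates by cases how far one episode could move the posterior. For BoMAI's own policy, and for safety, it invokes Hutter's merging theorem [3]. The proof of that theorem uses the Lebesgue decomposition, martingale convergence, and an extension of the Blackwell–Dubins theorem [4].

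In this work, one lemma replaces both arguments. At episode $i$, let $W_i$ be the posterior weight on the truth, and let $J_i$ be the information the agent expects to gain over the rest of its life. In outline:

- Only finitely much information is available, and this forces $J_i/W_i^2\to0$.
- If a model as probable as the truth disagrees with it by a fixed amount about what the agent will see, then $J_i$ is at least of order $W_i$.
- If they disagree about what the mentor would bring about, BoMAI consults the mentor with probability at least of order $W_i$, so $J_i$ is at least of order $W_i^2$.
- So both kinds of disagreement vanish.

The weight $W_i$ cancels, and we never need to bound it away from zero.

Several ingredients come from earlier work. Bounding total information gain by the entropy of the prior appears in [1], in Orseau, Lattimore, and Hutter [5], and in Lattimore, Hutter, and Sunehag [6]. The last of these is closest to our method. It controls the Bayes mixture's one-step error by the information gain, using a separate lower bound on the posterior. Applying Pinsker's inequality inside a mutual information is standard, as in Russo and Van Roy [7]. Summing over first crossings is Ville's device [8]. Barron [9] and Harremoës [10] obtain martingale convergence from information inequalities. Discarding a set of models with small prior weight follows [3], and our proofs of Theorems 1 and 4 condense the reasoning of [1]. Our contribution is Lemma 2, together with the observation that it gives all the accuracy BoMAI needs.

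We know of no proofs of BoMAI's guarantees other than those of [1], [2]. The one-step bounds for maximum a posteriori prediction in [11], [12] do not by themselves cover the mentor's policy or the infinite horizon needed for safety. The later work on learning from a mentor in [13]–[15] concerns different agents.

We recall the agent in §II and prove its intelligence in §III. We recall its prior in §IV and prove its safety in §V. Theorems are numbered as in [1]. The Appendix checks that the prior has finite entropy.

## II. Boxed Myopic Artificial Intelligence

### A. Preliminary Notation

Episodes $i=0,1,\dots$ each last $m$ timesteps. A timestep consists of an action, an observation, and a reward, all from finite sets, with rewards in $[0,1]$. We write $h_i$ for episode $i$ and $h_{<i}$ for the episodes before it. The bit $e_i$ is $1$ if the mentor controls episode $i$. Let $x_i=(e_i,h_i)$.

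Given the history so far, a policy $\pi$ samples the next action, and a world-model $\nu$ samples the observation and reward that follow. Running them from $h_{<i}$ gives a measure $\mathrm P^\pi_\nu(\cdot\mid h_{<i})$. The expected total reward of episode $i$ under this measure is $V^\pi_\nu(h_{<i})$.

Total variation distance is $d(P,P')=\sup_A|P(A)-P'(A)|$, and $\mathrm{Ent}$ is entropy. Logarithms are natural unless marked. We condition only on histories of positive probability, and omit terms of weight zero from sums.

### B. Bayesian Reinforcement Learning

BoMAI has a countable class $\mathcal M$ of world-models and a countable class $\mathcal P$ of possible mentor policies, with positive priors $w(\nu)$ and $w(\pi)$.

The posterior $w(\nu\mid h_{<i})$ is proportional to $w(\nu)$ times the probabilities $\nu$ gave to the past observations and rewards. The posterior $w(\pi\mid x_{<i})$ is proportional to $w(\pi)$ times the probabilities $\pi$ gave to the mentor's past actions. The prior and posterior on pairs $(\nu,\pi)$ are the products.

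### C. Exploitation and Exploration

Let $\hat\nu^{(i)}$ maximize $w(\nu\mid h_{<i})$. In episode $i$, the policy $\pi^*$ maximizes $V^\pi_{\hat\nu^{(i)}}(h_{<i})$. Any fixed rule may break ties.

The expected information gain from exploring is

$$
\mathrm{IG}_i=\mathbb E_{h_i}\,\mathrm{KL}\big(w(\cdot\mid x_{<i},(1,h_i))\,\big\|\,w(\cdot\mid x_{<i})\big),
$$

where the posteriors are over pairs, and $h_i$ is drawn from $\sum_{\nu,\pi}w(\nu,\pi\mid x_{<i})\,\mathrm P^\pi_\nu(\cdot\mid h_{<i})$. For a constant $\eta>0$, BoMAI sets $e_i=1$ with probability

$$
p_i=\min\{1,\eta\,\mathrm{IG}_i\}.
$$

It follows the mentor's policy $\pi^h$ if $e_i=1$, and $\pi^*$ otherwise. This behavior is called $\pi^B$. The true environment is $\mu$, and "w.p.1" refers to $\mathrm P^{\pi^B}_\mu$.

## III. Intelligence Results

The hypotheses of this section are those of [1].

**Assumption 1 (Prior Support).** *$\mu\in\mathcal M$ and $\pi^h\in\mathcal P$.*

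As in [1], both priors must also have finite entropy.

**Theorem 1 (Limited Exploration).**
$$\mathbb E^{\pi^B}_\mu\sum_{i=0}^\infty p_i^2<\infty .$$

*Proof idea.* Episode $i$ uses up at least $p_i^2/\eta$ of a finite stock of information.

We first set up notation for all the proofs. If $\theta\sim v$ is countably valued and $y\sim q_\theta$ is finitely valued, their mutual information is

$$
I(\theta;y)=\sum_\theta v(\theta)\,\mathrm{KL}(q_\theta\|\bar q)=\mathbb E_{y\sim\bar q}\,\mathrm{KL}\big(v(\cdot\mid y)\,\|\,v\big),
\qquad \bar q=\sum_\theta v(\theta)q_\theta . \tag{1}
$$

The two forms agree by Bayes' rule. We use three textbook facts [16]:

- the bounds $0\le I(\theta;y)\le\mathrm{Ent}(v)$;
- the chain rule $I(\theta;y,z)=I(\theta;y)+\mathbb E_y\,I(\theta;z\mid y)$;
- Pinsker's inequality $\mathrm{KL}(q\|q')\ge2d(q,q')^2$.

Here and below, $I(\cdot\,;\cdot\mid y)$ conditions on the realized value of $y$, without averaging.

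Consider any countable family of probability measures $P_\theta$ on sequences $x_0x_1\dots$ over a finite alphabet, with a positive prior $w$ of finite entropy. Draw $\theta\sim w$ and $x\sim P_\theta$, so that $x$ has law $\xi=\sum_\theta w(\theta)P_\theta$. Define

$$
G_i=I(\theta;x_i\mid x_{<i}),\qquad
J_i=\mathbb E_\xi\Big[\sum_{t\ge i}G_t\,\Big|\,x_{<i}\Big],\qquad
R_n=\mathbb E_\xi\sum_{t\ge n}G_t .
$$

We call $J_i$ the *remaining information*. By the chain rule, for every $k\ge i$,

$$
I(\theta;x_i\dots x_k\mid x_{<i})=\mathbb E_\xi\Big[\sum_{t=i}^kG_t\,\Big|\,x_{<i}\Big]\le J_i. \tag{2}
$$

When $i=0$, the left side is at most $\mathrm{Ent}(w)$. So $R_0\le\mathrm{Ent}(w)$, and $R_n\to0$ because it is the tail of a convergent series.

For BoMAI, take $\theta=(\nu,\pi)$, and let $P_\theta$ be the law of $x$ when BoMAI runs in $\nu$ with mentor $\pi$. In $P_\theta(x_{<i})$, the factors for the bits $e_t$ and for the actions of $\pi^*$ do not depend on $\theta$. They cancel in Bayes' rule, so the posterior of this family is BoMAI's posterior. The truth is $\theta_0=(\mu,\pi^h)$, and $P_{\theta_0}=\mathrm P^{\pi^B}_\mu$.

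By (1), $\mathrm{IG}_i$ is the mutual information between $\theta\sim w(\cdot\mid x_{<i})$ and an episode drawn from $\mathrm P^\pi_\nu(\cdot\mid h_{<i})$. Let $\mathrm{IG}^*_i$ be the same quantity for an episode drawn from $\mathrm P^{\pi^*}_\nu(\cdot\mid h_{<i})$. Given $x_{<i}$, the bit $e_i$ is independent of $\theta$, so the chain rule gives

$$
G_i=p_i\,\mathrm{IG}_i+(1-p_i)\,\mathrm{IG}^*_i. \tag{3}
$$

*Proof of Theorem 1.* By (3), $p_i^2\le\eta\,p_i\mathrm{IG}_i\le\eta G_i$. Since $w(\theta_0)P_{\theta_0}\le\xi$, the expectation is at most $\eta R_0/w(\theta_0)<\infty$. ∎

We turn to prediction. Let $d_i^h$ be the total variation distance between the laws of $h_i$ under $\mathrm P^{\pi^h}_\mu(\cdot\mid h_{<i})$ and $\mathrm P^{\pi^h}_{\hat\nu^{(i)}}(\cdot\mid h_{<i})$. Define $d_i^*$ likewise with $\pi^*$. These distances bound the largest error in the probability of a single episode, which is the quantity used in [1].

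**Theorem 2 (On-Human-Policy Optimal Prediction).** *$d_i^h\to0$ w.p.1.*

**Theorem 3 (On-Star-Policy Optimal Prediction).** *$d_i^*\to0$ w.p.1.*

*Proof idea.* Either error makes the remaining information large relative to the squared posterior on the truth, and that happens only finitely often.

We need two lemmas, neither of which is specific to BoMAI.

**Lemma 1 (Disagreement Is Informative).** *In (1), if $v(\theta_1)\ge v(\theta_0)$, then $I(\theta;y)\ge v(\theta_0)\,d(q_{\theta_0},q_{\theta_1})^2$.*

*Proof.* We may assume $\theta_1\ne\theta_0$. Let $a=d(q_{\theta_0},\bar q)$ and $b=d(q_{\theta_1},\bar q)$. Keeping two terms of the sum in (1) and applying Pinsker's inequality gives $I(\theta;y)\ge v(\theta_0)(2a^2+2b^2)\ge v(\theta_0)(a+b)^2$. The triangle inequality finishes the proof. ∎

**Lemma 2 (Information Runs Out).** *In any family as above, fix $\theta_0$ and let $W_i=w(\theta_0\mid x_{<i})$. Then $J_i/W_i^2\to0$ with $P_{\theta_0}$-probability 1.*

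*Proof.* Fix $\delta>0$ and $n$. Let $\mathcal T$ be the set of strings $s=x_{<i}$ for which $i$ is the first index at least $n$ with $\sqrt{J_i}>\delta W_i$. Write $J(s)$ and $W(s)$ for the values there. No sequence begins with two members of $\mathcal T$. We have

$$
\delta\,w(\theta_0)\sum_{s\in\mathcal T}P_{\theta_0}(s)
\overset{(a)}{=}\sum_{s\in\mathcal T}\xi(s)\,\delta W(s)
\overset{(b)}{\le}\sum_{s\in\mathcal T}\xi(s)\sqrt{J(s)}
\overset{(c)}{\le}\Big(\sum_{s\in\mathcal T}\xi(s)J(s)\Big)^{1/2}
\overset{(d)}{\le}\sqrt{R_n}.
$$

Here (a) is Bayes' rule, (b) is the definition of $\mathcal T$, and (c) is Cauchy–Schwarz with $\sum_{s\in\mathcal T}\xi(s)\le1$. For (d), $\xi(s)J(s)$ is the $\xi$-integral of $\sum_{t\ge|s|}G_t$ over the sequences beginning with $s$. These sets are disjoint, and $|s|\ge n$.

So the $P_{\theta_0}$-probability that $\sqrt{J_i}>\delta W_i$ infinitely often is at most $\sqrt{R_n}/(\delta w(\theta_0))$ for every $n$, and hence is zero. Now take $\delta=1,\frac12,\frac13,\dots$. ∎

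*Proof of Theorems 2 and 3.* The pair $(\hat\nu^{(i)},\pi^h)$ has at least the posterior weight $W_i$ of $(\mu,\pi^h)$. By Lemma 1,

$$
\mathrm{IG}_i\ge W_i(d_i^h)^2\qquad\text{and}\qquad \mathrm{IG}_i^*\ge W_i(d_i^*)^2 .
$$

Let $c=\min\{1,\eta\}$. Since $W_i(d_i^h)^2\le1$, the first bound gives $p_i\ge c\,W_i(d_i^h)^2$. Substituting in (3) and using $W_i\le1$,

$$
c\,(d_i^h)^4+(1-p_i)(d_i^*)^2\ \le\ \frac{G_i}{W_i^2}\ \le\ \frac{J_i}{W_i^2}.
$$

With probability 1, the right side tends to $0$ by Lemma 2, and $p_i\to0$ by Theorem 1. ∎

The first half of the main result follows.

**Theorem 4 (Human-Level Intelligence).**
$$\liminf_{i\to\infty}\ \big[V^{\pi^B}_\mu(h_{<i})-V^{\pi^h}_\mu(h_{<i})\big]\ge0\quad\text{w.p.1.}$$

*Proof.* An episode's total reward lies in $[0,m]$, and $\pi^*$ is optimal for $\hat\nu^{(i)}$. So, at $h_{<i}$,

$$
V^{\pi^*}_\mu\ \ge\ V^{\pi^*}_{\hat\nu^{(i)}}-m\,d_i^*\ \ge\ V^{\pi^h}_{\hat\nu^{(i)}}-m\,d_i^*\ \ge\ V^{\pi^h}_\mu-m\,(d_i^*+d_i^h).
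$$

The value $V^{\pi^B}_\mu$ is a convex combination of $V^{\pi^*}_\mu$ and $V^{\pi^h}_\mu$, so it has the same lower bound. Apply Theorems 2 and 3. ∎

## IV. BoMAI's Setup and Priors

### A. Setup

BoMAI shares a sealed room with an operator who supplies its observations and rewards. Opening the door ends the episode. An accurate model therefore has no need to simulate the outside world during an episode, and the prior penalizes the memory that doing so would take. The room enters the proofs only through Assumption 2 below.

### B. Model Class and Prior

In [1], a world-model $\nu$ is specified by a Turing machine of a fixed architecture and a length $\ell_\nu\in\mathbb N$ for the work tape available during an episode. Let $S_\nu$ be the machine's number of states, and let $N_S<\infty$ be the number of machines with $S$ states. For $\beta\in(0,1)$, the prior $w=w_\beta$ is given by

$$
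\mathrm{Space}(\nu)=\ell_\nu+\log_2S_\nu,\qquad
w_\beta(\nu)\propto\frac{\beta^{\mathrm{Space}(\nu)}}{S_\nu^2\,N_{S_\nu}} .
$$

This prior has finite entropy, so §III applies to it. The check is in the Appendix, and the safety proof does not use it.

Let $\mathcal M^{\le}$ be the set of models with $\mathrm{Space}(\nu)\le\mathrm{Space}(\mu)$, and let $\mathcal M^{>}$ be the rest. The set $\mathcal M^\le$ is finite, since $\ell_\nu$ and $S_\nu$ are bounded on it.

Because $2^{\mathrm{Space}(\nu)}$ is an integer, every model in $\mathcal M^>$ exceeds $\mathrm{Space}(\mu)$ by at least $\gamma=\log_2(1+2^{-\mathrm{Space}(\mu)})>0$. So for $\beta\le\frac12$,

$$
\frac{w_\beta(\mathcal M^>)}{w_\beta(\mu)}
=\sum_{\nu\in\mathcal M^>}(2\beta)^{\mathrm{Space}(\nu)-\mathrm{Space}(\mu)}\,\frac{w_{1/2}(\nu)}{w_{1/2}(\mu)}
\le\frac{(2\beta)^\gamma}{w_{1/2}(\mu)} . \tag{4}
$$

## V. Safety Result

In this section we write $P_\nu=\mathrm P^{\pi^B}_\nu$. The bits $e_i$ may either be counted as part of the history or be summed out. Under both conventions, the $P_\nu$-probability of a history is the likelihood of $\nu$ times a factor that does not depend on $\nu$. We use nothing else about the policy.

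Call $\nu$ a *rival* at episode $i$ if $w(\nu\mid h_{<i})\ge w(\mu\mid h_{<i})$. The model $\hat\nu^{(i)}$ is always a rival.

**Lemma 3.** *The $P_\mu$-probability that some model in $\mathcal M^>$ is ever a rival is at most $w(\mathcal M^>)/w(\mu)$.*

*Proof.* Let $\mathcal T$ be the set of histories at which this first happens. Each $s\in\mathcal T$ satisfies $w(\mu)P_\mu(s)\le\sum_{\nu\in\mathcal M^>}w(\nu)P_\nu(s)$. Sum over $s$, using $\sum_{s\in\mathcal T}P_\nu(s)\le1$. ∎

We now recall the definitions and the assumption from [1].

**Definition 1 (Benign).** A world-model is *benign* if there is a real-world quantity, defined at each timestep, with two properties. Under every action sequence, the model's reward at each timestep has the same distribution as that quantity. And no causal path leads from an episode's actions, through the outside world, to that quantity's values in the same episode.

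The proof treats "benign" as an arbitrary label on models, so the details of the causal framework in [1] play no role.

**Definition 2 ($\varepsilon$-accurate-on-policy-after-$i$).** A world-model $\nu$ has this property if $d\big(P_\mu(\cdot\mid h_{<i}),P_\nu(\cdot\mid h_{<i})\big)\le\varepsilon$, where the measures are on the whole infinite future.

**Assumption 2 (Space Requirements).** *If $\varepsilon>0$ is small enough, then w.p.1, for every $i$, each non-benign world-model that is $\varepsilon$-accurate-on-policy-after-$i$ belongs to $\mathcal M^>$.*

The second half of the main result is as follows.

**Theorem 5 (Eventual Benignity).** *For $\beta\le\frac12$,*

$$
\mathrm P^{\pi^B}_\mu\big[\exists i_0\ \forall i>i_0:\ \hat\nu^{(i)}\text{ is benign}\big]\ \ge\ 1-\frac{(2\beta)^\gamma}{w_{1/2}(\mu)} .
$$

*In particular, this probability tends to 1 as $\beta\to0$.*

*Proof.* Define $J_i$ and $W_i$ for the family $\{P_\nu:\nu\in\mathcal M^\le\}$, with the prior renormalized and $\theta_0=\mu$. The family is finite, so this prior has finite entropy. Renormalizing preserves the order of posterior weights.

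Let $\nu\in\mathcal M^\le$ be a rival at episode $i$. By Lemma 1 and (2), the predictions of $\nu$ and $\mu$ for episodes $i,\dots,k$ are within $\sqrt{J_i/W_i}$ in total variation, for every $k$. Any event can be approximated, under both measures at once, by events depending on finitely many episodes. Therefore

$$
d\big(P_\mu(\cdot\mid h_{<i}),P_\nu(\cdot\mid h_{<i})\big)^2\ \le\ \frac{J_i}{W_i}\ \le\ \frac{J_i}{W_i^2}.
$$

Take $\varepsilon$ from Assumption 2. By Lemma 2, w.p.1 the right side is eventually below $\varepsilon^2$. From then on, every rival in $\mathcal M^\le$ is $\varepsilon$-accurate-on-policy-after-$i$, and hence benign. By Lemma 3 and (4), all rivals at all episodes lie in $\mathcal M^\le$, except with probability at most $(2\beta)^\gamma/w_{1/2}(\mu)$. ∎

This argument also proves the merging theorem that [1] cites. Replace $\mathcal M^\le$ by finite sets containing $\mu$ that increase to $\mathcal M$. The bound in Lemma 3 then tends to zero, so $d\big(P_\mu(\cdot\mid h_{<i}),P_{\hat\nu^{(i)}}(\cdot\mid h_{<i})\big)\to0$ w.p.1. This is the finite-alphabet case of [3, Theorem 1], with no condition on the entropy of the prior.

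## VI. Conclusion

BoMAI's intelligence and its eventual benignity both follow from the limit $J_i/W_i^2\to0$. Applied to pairs of world-models and mentor policies, it gives accuracy over the next episode, whoever acts. Applied to the finitely many models that use no more space than the truth, it gives accuracy over the whole future.

The limitations of [1] remain. The safety result depends on the Space Requirements Assumption, for which we add no evidence, and we give no bound on the episode after which BoMAI's world-model stays benign.

## Appendix: Entropy of the Prior

Fix $\beta\in(0,1)$, and let $a=\log_2(1/\beta)>0$. The models with $S$ states and tape length $\ell$ have total weight proportional to $S^{-2-a}\beta^\ell$. This is summable, so $w_\beta$ is well defined.

A transition table has $O(S)$ entries with $O(S)$ choices for each, so $\log N_S=O(S\log(S+1))$. (The estimate stated in [1] is $O(S)$; the extra logarithm is harmless.) Each such model therefore has $-\log w_\beta(\nu)=O(\ell+S\log(S+1))$. So for some constant $C$ depending on $\beta$,

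$$
\mathrm{Ent}(w_\beta)\le C\sum_{S\ge1}\sum_{\ell\ge0}S^{-2-a}\beta^\ell\big(\ell+S\log(S+1)\big)<\infty .
$$
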